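# A Short Proof of the Limit Superior Formula for G-Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani proved that, on a Banach space, the G-subdifferential of a lower semicontinuous function at a point lies in the limit superior of the G-subdifferentials of any net of lower semicontinuous functions converging to it uniformly around that point. We give a short proof of this theorem and of its counterpart for normal cones to closed sets. The proof starts from the definitions, applies Ekeland's principle once, and quotes no result of subdifferential calculus. It only requires the distance functions to the epigraphs, or to the sets, to converge pointwise near the reference point. It also lowers the constant 5 in Jourani's formula for distance functions to 1.

**Mathematics Subject Classification (2020):** 49J52, 49J53

**Key words:** G-subdifferential, normal cone, uniform convergence, Wijsman convergence, Ekeland variational principle

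## 1. Introduction

In 1999, Jourani [8] proved that G-subgradients can be recovered from uniform approximations in every Banach space $X$. Finite dimensional results for smooth approximations had been obtained by Kruger–Mordukhovich [9] and Ioffe [5]. His main theorem is the following.

**THEOREM 1.1** ([8, Theorem 3.1]). *If a net $(f_j)_{j\in J}$ of lower semicontinuous real functions on $X$ tends to a lower semicontinuous real function $f$, uniformly around $x_0$, then*

$$\partial_G f(x_0)\subset \limsup_{\substack{j\in J,\ u\to x_0\\ f_j(u)\to f(x_0)}}\partial_G f_j(u). \tag{1.1}$$

He showed that it is equivalent to its special case for Lipschitz functions, and to the next statement, which extends a finite dimensional theorem of Benoist [1].

**THEOREM 1.2** ([8, Theorem 3.3]). *Consider nonempty closed sets $C, C_j\subset X$ and a boundary point $x_0$ of $C$. If $\operatorname{haus}_Q(C,C_j)\to0$ for some ball $Q$ centered at $x_0$, then, with $\lambda=5$,*

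$$\partial_A d_C(x_0)\subset\limsup_{\substack{j\in J\\ u\in C_j,\ u\to x_0}}\lambda\,\partial_A d_{C_j}(u),\qquad N_G(C,x_0)\subset\limsup_{\substack{j\in J\\ u\in C_j,\ u\to x_0}}N_G(C_j,u). \tag{1.2}$$

The proof in [8] begins with a description of $\partial_A d_C$ by $\varepsilon$-subgradients at points of $C$. It then combines Ekeland's principle, exact penalization and Ioffe's sum rule. A further lemma on normals to epigraphs leads from sets to functions.

Our purpose is to prove both theorems directly from the definitions. An element of $\partial_A d_C(x_0)$ gives a strict inequality for $d_C$ on a small finite dimensional ball, and by compactness $d_{C_j}$ inherits it. One application of Ekeland's principle turns it into a subgradient inequality at a point of $C_j$. When $C_j$ is an epigraph, that inequality also shows that the point lies on the graph. An elementary lemma then supplies the subgradient. Since the sets are compared only through their distance functions on a compact set, local Wijsman convergence suffices, and every $\lambda\ge1$ is admissible in (1.2).

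Several ingredients come from earlier work. The function of two variables to which we apply Ekeland's principle is a simplified form of one that Jourani uses for another purpose, in proving the equivalence of his theorems [8, Theorem 3.5]. Passing a strict inequality to the approximating functions before applying that principle is the method of Geoffroy–Lassonde [4] and Lassonde [10, Theorem 5.1] for the stability of slopes. That Wijsman convergence is uniform on compact sets is used for convex sets by Borwein–Vanderwerff [2]. Finally, Lemma 4.1 is a known consequence of Ioffe's calculus [6, 7]. We prove it by the usual quadratic penalization, so that the argument is complete.

## 2. Notations and Preliminaries

We work in a real Banach space $X$ with closed unit ball $B_X$. The dual $X^*$ carries the weak-star topology, and products carry the sum norm. The distance to a set $S$ is $d_S$, and $\mathcal F(X)$ is the family of finite dimensional subspaces of $X$. For $L\in\mathcal F(X)$ put

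$$B_L=B_X\cap L,\qquad \|x^*\|_L=\max_{h\in B_L}\langle x^*,h\rangle .$$

The seminorms $\|\cdot\|_L$ generate the weak-star topology.

The subdifferentials are those of Ioffe [6, 7], as used in [8]. We need $\partial_A$ only for Lipschitz functions $g:X\to\mathbb R$. For these, the Dini subdifferential at $x$ of the restriction of $g$ to $x+L$ is

$$\partial^-_L g(x)=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}\frac{g(x+th)-g(x)}{t}\quad\forall h\in L\Big\},$$

and the approximate subdifferential is

$$\partial_A g(x_0)=\bigcap_{L\in\mathcal F(X)}\ \limsup_{x\to x_0}\partial_L^- g(x). \tag{2.1}$$

For a closed set $S\ni x_0$, and for a lower semicontinuous function $f$ finite at $x_0$,

$$N_G(S,x_0)=\operatorname{cl}^*\bigcup_{\mu>0}\mu\,\partial_A d_S(x_0),$$

$$\partial_G f(x_0)=\{x^*:(x^*,-1)\in N_G(\operatorname{epi}f,(x_0,f(x_0)))\}.$$

Each limit superior is the set of weak-star limits of the corresponding nets, and is therefore weak-star closed. For instance, $x^*$ belongs to the right side of (1.1) when, for every neighbourhood $V$ of $x^*$ and every $\eta>0$, there are arbitrarily large $j$ and points $u$ with

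$$\|u-x_0\|+|f_j(u)-f(x_0)|<\eta,\qquad V\cap\partial_Gf_j(u)\ne\emptyset .$$

If $x^*\in\partial_L^-g(x)$ and $\varepsilon>0$, then

$$g(x+h)-g(x)\ge\langle x^*,h\rangle-\varepsilon\|h\|\quad\text{for all small }h\in L. \tag{2.2}$$

Otherwise (2.2) fails at points $t_nh_n$, where $t_n\downarrow0$ and the unit vectors $h_n\in L$ converge to some $h$. As $g$ is Lipschitz, this contradicts the definition of $\partial_L^-g(x)$ in the direction $h$.

Besides the Hahn–Banach and Banach–Alaoglu theorems, we quote only the following result.

**THEOREM 2.1** (Ekeland [3]). *Let $\Phi$ be continuous and bounded below on a complete metric space $(Z,\varrho)$, and let $\varepsilon,r>0$. If $\Phi(p_0)<\inf\Phi+\varepsilon r$, there is $p\in Z$ with $\varrho(p,p_0)<r$ and $\Phi(p)\le\Phi(q)+\varepsilon\varrho(q,p)$ for all $q\in Z$.*

We say that $C_j\to C$ *in the Wijsman sense around* $x_0\in C$ if $d_{C_j}(x)\to d_C(x)$ for every $x$ in some neighbourhood of $x_0$. This follows from the hypotheses of Theorems 1.1 and 1.2, where

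$$\operatorname{haus}_Q(C,D)=\inf\{\eta>0:\ Q\cap C\subset D+\eta B_X,\ \ Q\cap D\subset C+\eta B_X\}.$$

**LEMMA 2.2.** *(i) If $x_0\in C$ and $\operatorname{haus}_Q(C,C_j)\to0$ for some $Q=x_0+\rho B_X$ with $\rho>0$, then $C_j\to C$ in the Wijsman sense around $x_0$.*

*(ii) If real functions $f_j$ tend to $f$ uniformly around $x_0$, then $\operatorname{epi}f_j\to\operatorname{epi}f$ in the Wijsman sense around $(x_0,f(x_0))$.*

*Proof.* (i) Suppose $\operatorname{haus}_Q(C,C_j)<\eta<\rho/3$ and $\|x-x_0\|\le\rho/3$. Both $d_C(x)$ and $d_{C_j}(x)$ are less than $2\rho/3$, so points outside $Q$ do not affect them. Hence they differ by at most $\eta$.

(ii) If $|f_j-f|\le\eta$ on $x_0+\rho B_X$, a vertical shift by $\eta$ sends the part of either epigraph above this ball into the other epigraph. So (i) applies in $X\times\mathbb R$. □

## 3. Reduction of the Theorems to One Proposition

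By Lemma 2.2, the next two results contain Theorem 1.1, including its Lipschitz case, and Theorem 1.2.

**THEOREM 3.1.** *Let $f,f_j:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with $f(x_0)<\infty$. If $\operatorname{epi}f_j\to\operatorname{epi}f$ in the Wijsman sense around $(x_0,f(x_0))$, then (1.1) holds.*

**THEOREM 3.2.** *Let $C,C_j\subset X$ be nonempty and closed, and let $x_0\in C$. If $C_j\to C$ in the Wijsman sense around $x_0$, then (1.2) holds for every $\lambda\ge1$.*

Both follow from one proposition, proved in Section 4.

**PROPOSITION 3.3.** *Under the assumptions of Theorem 3.2, let $W\subset X^*$ be a weak-star open set meeting $\partial_Ad_C(x_0)$, and let $\eta>0$ and $\lambda\ge1$. For all large $j$ there is $u\in C_j$ with $\|u-x_0\|<\eta$ such that*

*(a) $W$ meets $\lambda\,\partial_Ad_{C_j}(u)$.*

*If a vector $v\in X$ is given with $\langle w^*,v\rangle>0$ for all $w^*\in W$, we may also require that*

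*(b) $u+tv\notin C_j$ for all small $t>0$.*

*Proof of Theorem 3.2.* The first inclusion follows at once from (a). An open set $V$ that meets $N_G(C,x_0)$ meets $\mu\,\partial_Ad_C(x_0)$ for some $\mu>0$. So (a), with $W=\mu^{-1}V$ and $\lambda=1$, gives the second. □

*Proof of Theorem 3.1.* Let $V$ be an open neighbourhood of $x^*\in\partial_Gf(x_0)$, and let $\eta>0$. The set

$$W=\{(y^*,\beta)\in X^*\times\mathbb R:\ \beta<0,\ y^*/|\beta|\in V\}$$

is open, is invariant under positive scalars, and contains the normal $(x^*,-1)$. It therefore meets $\partial_Ad_{\operatorname{epi}f}(x_0,f(x_0))$.

Apply Proposition 3.3 to the epigraphs, with $\lambda=1$ and $v=(0,-1)$. For all large $j$ it gives $(u,s)\in\operatorname{epi}f_j$ within $\eta$ of $(x_0,f(x_0))$, together with

$$(u^*,\beta)\in W\cap\partial_Ad_{\operatorname{epi}f_j}(u,s).$$

By (b), $s=f_j(u)$. Hence $u^*/|\beta|\in V\cap\partial_Gf_j(u)$, and (1.1) follows. □

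## 4. Proof of Proposition 3.3

We first show that a subgradient inequality along one subspace yields an element of $\partial_A$.

**LEMMA 4.1.** *Let $g:X\to\mathbb R$ be Lipschitz, and let $u\in X$, $x^*\in X^*$, $L\in\mathcal F(X)$ and $\delta,\rho>0$. Suppose that*

$$g(u+k)-\langle x^*,k\rangle+\delta\|k\|>g(u)\qquad\forall k\in\rho B_L\setminus\{0\}. \tag{4.1}$$

*Then some $u^*\in\partial_Ag(u)$ satisfies $\|u^*-x^*\|_L\le\delta$.*

*Proof.* Let $\kappa$ be a Lipschitz constant of $g$, and consider the weak-star compact set

$$K=\{y^*:\ \|y^*\|\le\kappa,\ \|y^*-x^*\|_L\le\delta\}.$$

The closed sets $A_M=\limsup_{y\to u}\partial_M^-g(y)$ decrease as $M\in\mathcal F(X)$ increases. By (2.1) and compactness, it suffices to show that $K$ meets $A_M$ whenever $M\supset L$.

Give $M$ an inner product $(\cdot\,|\,\cdot)$ with norm $|\cdot|$. Let $(m_n,k_n)$ minimize

$$g(u+m)+n|m-k|^2-\langle x^*,k\rangle+\delta\|k\|$$

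over the compact set $\rho B_M\times\rho B_L$. The minimum is at most $g(u)$. Hence $m_n-k_n\to0$, and (4.1) forces every cluster point of $(k_n)$ to be $0$. So $(m_n,k_n)\to(0,0)$, and the minimizer is interior for large $n$.

Put $p_n(h)=2n(k_n-m_n\,|\,h)$. Varying $m$ and $k$ separately gives

$$p_n(h)\le\liminf_{t\downarrow0}\frac{g(u+m_n+th)-g(u+m_n)}{t}\le\kappa\|h\|\qquad\forall h\in M,$$

$$\langle x^*,h\rangle-p_n(h)\le\delta\|h\|\qquad\forall h\in L.$$

By the Hahn–Banach theorem, $p_n$ extends to an element of $K\cap\partial_M^-g(u+m_n)$. Any weak-star cluster point of these extensions lies in $K\cap A_M$. □

*Proof of Proposition 3.3.* Take $x^*\in W\cap\partial_Ad_C(x_0)$. Choose $L\in\mathcal F(X)$ and $0<\varepsilon<\eta/3$ such that

$$\{y^*:\|y^*-x^*\|_L\le4\varepsilon\}\subset W$$

and $d_{C_j}\to d_C$ pointwise on $x_0+2\varepsilon B_X$. If $v$ is given, enlarge $L$ and decrease $\varepsilon$ so that $v\in L$ and $3\varepsilon\|v\|<\langle x^*,v\rangle$.

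*Step 1: passing from $C$ to $C_j$.* By (2.1), there are $x$ and $y^*\in\partial_L^-d_C(x)$ with $\|x-x_0\|<\varepsilon$ and $\|y^*-x^*\|_L<\varepsilon/2$. The point $x$ need not belong to $C$. By (2.2), applied to $y^*$ with $\varepsilon/2$, there is $0<r<\varepsilon$ such that the inequalities

$$d_D(x)<\varepsilon,\qquad d_D(x)<\min_{h\in rB_L}\big[d_D(x+h)-\langle x^*,h\rangle\big]+\varepsilon r \tag{4.2}$$

hold for $D=C$. The functions $d_{C_j}$ are 1-Lipschitz, so they converge to $d_C$ uniformly on the compact set $x+rB_L$. Thus (4.2) holds for $D=C_j$ for all large $j$. Fix such a set $D$.

*Step 2: finding a point of $D$.* On the complete metric space $D\times rB_L$, let

$$\Phi(z,h)=\|x+h-z\|-\langle x^*,h\rangle .$$

Its infimum is the minimum in (4.2). So some $z_0\in D$ satisfies $\|x-z_0\|<\varepsilon$ and $\Phi(z_0,0)<\inf\Phi+\varepsilon r$. Theorem 2.1 gives $(u,a)\in D\times rB_L$ with $\|u-z_0\|+\|a\|<r$ and

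$$\Phi(u,a)\le\Phi(z,h)+\varepsilon(\|z-u\|+\|h-a\|)\qquad\forall (z,h)\in D\times rB_L .$$

In particular $\|u-x_0\|<3\varepsilon<\eta$, and $\rho:=r-\|a\|>0$.

Take $h=a+k$ with $k\in\rho B_L$. Since $\|x+a+k-z\|-\|x+a-u\|\le\|u+k-z\|$, we get, for all $z\in D$,

$$\langle x^*,k\rangle\le\|u+k-z\|+\varepsilon(\|z-u\|+\|k\|)\le(1+\varepsilon)\|u+k-z\|+2\varepsilon\|k\| .$$

Taking the infimum over $z$, and using $d_D(u+k)\le\|k\|$, we obtain

$$\langle x^*,k\rangle\le d_D(u+k)+3\varepsilon\|k\|\qquad\forall k\in\rho B_L. \tag{4.3}$$

*Step 3: conclusion.* With $k=tv$, (4.3) gives $d_D(u+tv)>0$ for small $t>0$, which is (b). The function $g=\lambda d_D$ majorizes $d_D$ and vanishes at $u$, so (4.3) also gives (4.1) with $\delta=4\varepsilon$. By Lemma 4.1, there is $u^*\in\partial_Ag(u)=\lambda\,\partial_Ad_D(u)$ with $\|u^*-x^*\|_L\le4\varepsilon$. Then $u^*\in W$, which is (a). □

## 5. An Application to Finite Dimensional Restrictions

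The weaker hypothesis of Theorem 3.1 allows approximations of Galerkin type.

**COROLLARY 5.1.** *Let $(X_n)$ be an increasing sequence of finite dimensional subspaces with dense union in $X$, and let $f:X\to\mathbb R$ be continuous. Let $f_n$ equal $f$ on $X_n$ and $+\infty$ elsewhere. Then (1.1) holds for the sequence $(f_n)$ at every $x_0\in X$.*

*Proof.* The sets $\operatorname{epi}f_n$ are closed and increasing. Since $f$ is continuous, their union is dense in $\operatorname{epi}f$. Their distance functions therefore decrease pointwise to $d_{\operatorname{epi}f}$, and Theorem 3.1 applies. □

When $X$ is infinite dimensional, each $f_n$ takes the value $+\infty$ in every ball. The convergence is then uniform around no point, so this case lies outside Theorem 1.1.
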